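\documentclass[]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,booktabs,enumitem,hyperref}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{proposition}{Proposition}
\newtheorem{assumption}{Assumption}
\theoremstyle{definition}
\newtheorem{remark}{Remark}

\newcommand{\Dc}{\mathcal{D}}
\newcommand{\Xc}{\mathcal{X}}
\newcommand{\Nc}{\mathcal{N}}
\newcommand{\Oc}{\mathcal{O}}
\newcommand{\Ot}{\tilde{\mathcal{O}}}
\newcommand{\x}{\mathbf{x}}
\newcommand{\Vb}{\mathbf{V}}
\newcommand{\thb}{\boldsymbol\theta}
\newcommand{\mub}{\boldsymbol\mu}
\newcommand{\xib}{\boldsymbol\xi}
\newcommand{\ip}[2]{\langle #1,#2\rangle}
\newcommand{\Pool}{\textup{\textsc{Pool}}}

\title{Near-Optimal Safe Linear Bandits over\\ Time-Varying Networks with Short Messages}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
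We consider $N$ agents who cooperate on a $d$-dimensional stochastic linear bandit, with or without an unknown linear safety constraint, while their network changes arbitrarily from round to round. Amani and Thrampoulidis left this setting open. We show that it is essentially no harder than a fixed path, even when messages are short. For every $\epsilon>0$ and every unknown sequence of connected graphs of bounded degree, our algorithm broadcasts $\Ot(d)$ numbers per agent and round, plays only safe actions, and has regret $\Ot(N^\epsilon(d\sqrt{NT}+dN))$ for a constant safety gap. Up to the factor $N^\epsilon$ and logarithms, this is optimal even for a fixed graph and unlimited messages. The degree bound can be dropped if each graph supports a constant number of exchanges. The main ingredient is a new information-sharing protocol. After any number $t\le N$ of rounds, it gives \emph{every} agent an unbiased estimate that is worth $t^{1-\epsilon}$ local estimates, up to logarithms. In the worst case gossip averaging achieves order $\sqrt t$, and no protocol can exceed order $t$.
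\end{abstract}

\section{Introduction}

Agents who face the same linear bandit learn faster by sharing what they observe. When there is no server, the gain depends on how quickly observations can be combined across the network. Amani and Thrampoulidis \cite{AT21} gave decentralized algorithms for this problem, including one that respects an unknown safety constraint. They share information by Chebyshev-accelerated gossip, which applies a polynomial to one fixed communication matrix. The motivating applications, such as wireless and robotic systems, rarely have a fixed network, and their paper closes by asking for algorithms that work on time-varying ones.

With unlimited bandwidth the question is easy. Agents forward everything they know, and connectivity ensures that each hears from at least $t$ others in $t<N$ rounds. This requires messages that grow linearly with $N$. With short messages, estimates must be added together along the way, and two obstacles appear. Gossip averaging conserves the total weight of each estimate, but it spreads that weight diffusively: on a path, over $\sqrt t$ agents in $t$ rounds. Copying and forwarding partial sums is fast, but it may count a few estimates a great many times. On a fixed graph, a spanning tree or a polynomial filter avoids both obstacles. Neither is available when all edges can change in every round.

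This paper gives a protocol that avoids both, and derives from it nearly optimal regret for safe linear bandits on time-varying networks.

\textbf{Notation.} We write $[n]=\{1,\dots,n\}$, $\|\x\|_{\mathbf A}^2=\x^T\mathbf A\x$, and $\triangle$ for symmetric difference. The subgraph of $G$ induced by $U$ is $G[U]$. The symbol $\Ot$ hides powers of $\log(NT/(\gamma\delta))$, where $\gamma$ is the safety gap and $\delta$ the failure probability. Hidden constants and exponents may depend on $\epsilon$ and on nothing else.

\subsection{Problem formulation}

\textbf{Decentralized Linear Bandit.} The agents share a known convex compact decision set $\Dc\subset\mathbb R^d$. In round $t$, agent $i\in[N]$ plays $\x_{i,t}\in\Dc$ and receives $y_{i,t}=\ip{\thb_*}{\x_{i,t}}+\eta_{i,t}$, where $\thb_*$ is unknown.

\textbf{Communication Model.} Round $t$ has its own undirected graph $G_t$ on $[N]$. After playing, each agent broadcasts one message, which reaches its neighbors in $G_t$. The agent does not know in advance who these neighbors are, or how many there are. Agents know $N$ and their own names, and they share a random string.

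\textbf{Safety.} An action $\x$ is safe if $\ip{\mub_*}{\x}\le c$, where $c$ is known and $\mub_*$ is not. Each play also returns $z_{i,t}=\ip{\mub_*}{\x_{i,t}}+\zeta_{i,t}$. The unconstrained problem is the case $\mub_*=\mathbf 0$, $c=1$.

\textbf{Goal.} Let $\x_*$ maximize $\ip{\thb_*}{\x}$ over the safe actions. With high probability, all plays should be safe and the regret $R_T=\sum_{t\le T}\sum_{i\le N}\ip{\thb_*}{\x_*-\x_{i,t}}$ should be small. Each message may contain $\Ot(d)$ numbers.

\subsection{Contributions}

\textbf{Pooling at almost the speed of flooding.} Our protocol \Pool{} runs for any prescribed number $t\le N$ of rounds. On graphs of bounded degree, it gives every agent a weighted average of the agents' inputs in which no weight exceeds $\Ot(t^{-1+\epsilon})$ (Theorem~\ref{thm:pool}). The guarantee holds in particular for $t\ll N$, when no message can cross the network and global coordination is impossible.

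\textbf{Near-optimal safe regret.} For graphs of degree at most $\Delta$, we obtain safe play and regret $\Ot(\gamma^{-1}N^\epsilon d(\sqrt{NT}+N\sqrt\Delta))$ (Theorem~\ref{thm:regret}). A fixed path forces regret $\Omega(\min\{NT,d\sqrt{NT}+dN\})$ (Proposition~\ref{prop:lower}).

\textbf{Arbitrary degrees.} If each graph supports $\Oc(1/\epsilon)$ point-to-point exchanges, the factor $\sqrt\Delta$ disappears, and the result covers all sequences of connected graphs (Proposition~\ref{prop:degree}).

\subsection{Related works}

\textbf{Decentralized and Safe Bandits.} Accelerated gossip on a fixed graph is used in \cite{MKR19} for finitely many arms and in \cite{AT21,ALGY23} for linear bandits. Other work assumes a server \cite{WHCW20,SZ23} or randomly chosen peers \cite{KSL16}. Our safety model comes from the single-agent literature \cite{AAT19,PGBJ21}, as does the device of shrinking actions toward a known safe point. Multi-agent versions appear in \cite{AT21,AOML24}. We know of no earlier near-optimal regret bound for arbitrary time-varying networks with short messages.

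\textbf{Consensus.} Standard averaging takes order $N^2$ rounds in the worst case \cite{NOR18}, and this is unavoidable for smooth updates of a single scalar \cite{OT10}. Linear time is possible on fixed graphs \cite{Ols14}. On arbitrarily varying graphs, the square-root dependence on the spectral gap that underlies this speedup is unattainable \cite{KGGR21}. Recent work recovers it when the network varies slowly or rarely \cite{DNY26}. We place no limit on the variation. In exchange, we compute a well-spread weighted average instead of the exact one, which suffices when all agents estimate the same parameter.

\textbf{Dynamic Networks.} Our communication model is that of \cite{KLO10}, with an oblivious adversary and shared randomness. All inputs can be disseminated in $\Oc(N^2)$ rounds \cite{KLO10}. At our message size, network coding improves this to $\Ot(N+N^2/d)$ \cite{HK11}; that paper also gathers tokens and groups them into larger ones. Our basic exchange is a variant of the symmetric-difference rule of \cite{DPRSV13}, and we borrow their observation that progress is fast unless the agents form few groups with equal knowledge. Exchanging random missing tokens is not fast by itself: it can take $\tilde\Omega(N^{3/2})$ rounds \cite{AALPR16}. Our new step turns slow progress into a locally checkable certificate that tokens can be added without overcounting.

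\section{Decentralized Pooling}\label{sec:pool}

In this section each agent $i$ holds an input vector $\xib_i$ and wants an average of many inputs. Section~\ref{sec:protocol} describes the protocol, Section~\ref{sec:analysis} states its guarantees, and Section~\ref{sec:degree} treats large degrees.

\begin{assumption}[Network]\label{as:net}
The graphs $G_1,G_2,\dots$ are fixed before the interaction and are unknown to the agents. Each is connected and has maximum degree at most a known $\Delta\le N$.
\end{assumption}

\subsection{Information-sharing protocol}\label{sec:protocol}

Neighbors repeatedly give each other inputs that they lack. If this goes quickly, some agent collects many inputs and floods their sum. If it goes slowly, the agents form large groups with identical knowledge, and we would like each group to replace its inputs by a few sums. However, much of what a group knows may have come from elsewhere, and may be known to many other groups. We therefore repeat the exchange using only edges between agents with identical knowledge. An agent who still collects many inputs, at every scale, can add them with little overcounting. If too few agents succeed, we have found a smaller instance of the same situation, and we recurse. The sums then become the inputs of a new generation.

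\textbf{Parameters.} Given $t\ge1$ and $\epsilon,\delta\in(0,1)$, put $r=\lceil6/\epsilon\rceil$ and $\ell=\lceil\log_2(4N/\delta)\rceil$. Let $b$ be the largest integer with $b^{r^4}\le\min\{N,t/(2\ell r\Delta)\}$. If $b<32r^7\ell$, every agent outputs its own input. Otherwise let
\[
\Lambda=b^{r^2},\qquad B=\Lambda^r,\qquad M=B^r=b^{r^4}.
\]
The protocol consists of $2\ell$ \emph{epochs} with independent randomness. Each epoch has $r$ \emph{slots} of $\Delta M$ rounds.

\textbf{Tokens.} A \emph{token} consists of the name of an agent, its \emph{owner}, and a sum of inputs, possibly with repetitions. Its \emph{weight} is the number of summands. A \emph{generation} is a family of tokens with distinct owners and a common weight $w$. It also has an index $g$ and a sparsity parameter $q$; informally, one agent in $q$ is an owner. Within a generation we identify tokens with their owners.

\textbf{Runs.} The tokens of a generation circulate in \emph{runs}, which form a rooted tree. A run $P$ has a \emph{cap} $D$ and an interval of rounds. At the start of round $s$, agent $u$ holds a set $K_P(u,s)$ of at most $D$ tokens, and is \emph{full} if it holds exactly $D$. An edge of $G_s$ is \emph{active} for $P$ if its endpoints hold equal sets in every proper ancestor of $P$. Each run follows one rule.
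\begin{itemize}
\item[(E)] Suppose $u$ is not full and has an active edge to some $v$ with $K_P(v,s)\ne K_P(u,s)$ and $|K_P(v,s)|\ge|K_P(u,s)|$. Then $u$ \emph{acquires} a copy of one token of $K_P(v,s)\setminus K_P(u,s)$, for one such $v$.
\end{itemize}
A \emph{reset} empties an agent's set at the end of a round, after any acquisition.

\textbf{One epoch of \Pool.} The epoch starts with the generation $(g,q,w)=(0,\Lambda,1)$, in which every agent owns its input. Every generation is processed as follows, with all runs executed in parallel.
\begin{enumerate}
\item \emph{Root.} If $M/(qB^2)>1$, the generation has a root run with this cap, which occupies slot $g+1$. Owners start with their own token and other agents start empty. There are no resets. If $M/(qB^2)\le1$, the generation has no runs.
\item \emph{Children.} Each run $P$ with cap $D\ge B$ and length $\tau$ draws a round $s_0$ uniformly from its first $\lceil\tau/2\rceil$ rounds. For every integer $k\ge0$ with $b^{k+2}\le D/\Lambda$, it has a child $P_k$ with cap $b^{k+2}$, which starts in round $s_0$ and lasts $\tau b^{k-1}/D$ rounds. An owner $a$ with $a\in K_P(a,s_0)$ is a \emph{participant} and starts each child with $\{a\}$. Other agents start empty.
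\item \emph{Resets.} For each child, $P$ draws a uniform residue $\phi_k$ modulo $b^k$. An agent resets in $P_k$ whenever it resets in $P$, and whenever an acquisition in $P$ brings the size of its set in $P$ to a value congruent to $\phi_k$.
\item \emph{Offspring.} A participant is \emph{certified} if, in every child of $P$, it never resets and ends full. Each certified participant, independently with probability $1/D$, becomes the owner of a new token: the sum of the $D/\Lambda$ tokens that it holds at the end of the largest child. These tokens form the \emph{offspring} of $P$, a generation with parameters $(g+1,\ q\Lambda^2D,\ wD/\Lambda)$.
\end{enumerate}

\textbf{Output.} An agent's \emph{candidates} are the tokens it owns and, for each root run, the sum of its final set. Throughout the protocol, each agent also broadcasts the heaviest candidate it has formed or heard, together with its weight. At the end it outputs that candidate divided by its weight.

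We record some bookkeeping. All caps are powers of $b$ and at most $M$, and they drop by a factor of at least $\Lambda$ from parent to child. So a run has at most $r^4$ children and depth $j\le r^2$. By induction on $j$, a run with cap $D$ has the integer length
\begin{equation}\label{eq:length}
\tau=\Delta qB^2D/b^{3j}.
\end{equation}
The interval of a child lies inside that of its parent. A generation of index $g$ has $q\ge B^g$, so only indices $g<r$ occur, and
\begin{equation}\label{eq:ratio}
q/w=\Lambda^{3g+1}\le B^3.
\end{equation}
In particular, the number of runs in an epoch is bounded in terms of $r$ alone.

\subsection{Analysis of \Pool}\label{sec:analysis}

Three facts are needed. The first is that rule (E) is cheap. It follows from standard linear sketches \cite{JST11}.

\begin{lemma}[Short messages]\label{lem:sketch}
With probability at least $1-\delta/4$, all runs can be executed correctly with broadcasts of $\Oc(\ell^2)$ vectors and $\Oc(\ell^3)$ further bits. No decision depends on the values of the inputs.
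\end{lemma}

The second fact is deterministic and holds on any graph sequence. It explains why certified participants can be selected at rate $1/D$ without coordination.

\begin{lemma}[Limited overcounting]\label{lem:overlap}
Let $P$ have cap $D\ge B$. Each token is held, at the end of the largest child of $P$, by at most $4^{r^4}D$ certified participants.
\end{lemma}

The third fact is that heavy candidates form within reach of any given agent $v$. Let $t'$ be the last round of the protocol. Put $I_{t'+1}=\{v\}$, and let $I_s$ consist of $I_{s+1}$ and its neighbors in $G_s$. Thus $I_s$ is the set of agents who can still reach $v$ from the start of round $s$.

\begin{lemma}[Progress]\label{lem:progress}
Fix $v$ and an epoch with rounds $s_1,\dots,s_2$. Let $U=I_{s_1}$ and $F=I_{s_2+1}$. If $|F|\ge|U|/2$, then with probability at least $1/2$ some agent of $F$ forms a candidate of weight at least $M/B^5$ during the epoch.
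\end{lemma}

Appendix~\ref{app:pool} proves the lemmas and combines them into our first main result.

\begin{theorem}[Pooling]\label{thm:pool}
Let Assumption~\ref{as:net} hold. For every $\epsilon\in(0,1)$ there is a constant $C\ge1$ with the following property. For $t\ge1$ and $\delta\in(0,1)$, put
\[
Q(t)=\max\Big\{1,\ \frac{\min\{N,t/\Delta\}^{1-\epsilon}}{C\ell^{C}}\Big\}.
\]
\Pool{} takes at most $t$ rounds, and each broadcast contains at most $C\ell^2$ vectors and $C\ell^3$ further bits. With probability at least $1-\delta$, every agent $v$ outputs $\sum_i\omega_{v,i}\xib_i$, where
\[
\sum_i\omega_{v,i}=1\qquad\text{and}\qquad 0\le\omega_{v,i}\le1/Q(t).
\]
This event and the weights depend only on the graphs and the shared random string.
\end{theorem}

If the inputs are independent unbiased estimates of unit variance, each output is therefore unbiased with variance at most $1/Q(t)$. On a fixed path, an output can involve only $2t+1$ inputs. So for bounded degree the theorem is optimal up to $t^\epsilon$ and logarithms.

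\begin{remark}[Precision]
Before the final division, vectors are only added and subtracted, and no candidate has weight above $N$. Inputs with $L$-bit integer coordinates thus produce messages with $(L+\Oc(\log N))$-bit coordinates. Nothing is hidden in the digits of real numbers.
\end{remark}

\subsection{Networks of large degree}\label{sec:degree}

A few exchanges on the same graph let the agents replace it by one of small degree. Appendix~\ref{app:degree} derives this from the spanner of \cite{BS07} and the rewiring step of \cite{GHSW21}.

\begin{proposition}[Degree reduction]\label{prop:degree}
Suppose that a connected graph can be used for $r+2$ exchanges, in which different neighbors may be sent different messages. Then the agents can simulate one broadcast round on a connected graph on $[N]$ whose maximum degree is $\Oc(N^{1/r}\ell)$ with probability at least $1-\delta$. In each exchange, a link carries at most two simulated messages and $\Oc(\log N)$ further bits in each direction.
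\end{proposition}

The simulated graphs use fresh randomness and do not depend on the execution of \Pool. After a union bound over the rounds, Theorem~\ref{thm:pool} applies to them with $\Delta=\Ot(N^{1/r})$.

\section{Safe Decentralized Linear Bandits}\label{sec:bandit}

We use the following standard assumptions.

\begin{assumption}[Noise and boundedness]\label{as:noise}
The pairs $(\eta_{i,t},\zeta_{i,t})$ are independent of each other and of the shared string, and their coordinates are zero-mean and $1$-subGaussian. The vectors $\thb_*$, $\mub_*$ and all $\x\in\Dc$ have Euclidean norm at most $1$.
\end{assumption}

\begin{assumption}[Known safe action]\label{as:safe}
The agents know an action $\x_0\in\Dc$ and a gap $\gamma\in(0,1]$ with $\ip{\mub_*}{\x_0}\le c-\gamma$.
\end{assumption}

\subsection{Safe Pooled Elimination}

\Pool{} returns different averages to different agents, so the agents never agree on which actions to explore. By convexity they do not need to. Each agent explores a set that contains all nearly optimal, nearly safe actions. Hence every local estimate is accurate on that common region, and so is every average of them.

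Safe Pooled Elimination (SPE) is a phased method based on optimal designs, in the style of \cite[Ch.~22]{LS20}. Let $\delta'=\delta/(2T)$ and $L_0=\log(4N5^d/\delta')$, and let $Q$ be as in Theorem~\ref{thm:pool} with failure probability $\delta'$. For $p\ge0$, put
\[
\alpha_p=2^{1-p}/\gamma,\qquad\bar\alpha_p=\min\{1,\alpha_p\},\qquad\lambda_p=1/(1+8\alpha_p).
\]
Let $n_p$ be the least integer $n\ge2d$ with
\begin{equation}\label{eq:np}
n\,Q(n)\ge10^9\,dL_0/(\gamma\bar\alpha_p)^2.
\end{equation}
Agent $i$ starts with $\hat\Dc_{i,0}=\Dc$ and executes phases $p=0,1,\dots$ until round $T$.
\begin{enumerate}
\item \emph{Shrink.} Let $\Xc=\{\x_0+\lambda(\x-\x_0):\x\in\hat\Dc_{i,p},\ \lambda\in\{\lambda_p,\lambda_p^2\}\}$.
\item \emph{Explore.} Choose $\x_1,\dots,\x_{n_p}\in\Xc$ to maximize the determinant of $\Vb_i=\mathbf I/N+\sum_s\x_s\x_s^T$. Play them, and form $\xib_i=(\Vb_i^{-1}\sum_sy_s\x_s,\ \Vb_i^{-1}\sum_sz_s\x_s)\in\mathbb R^{2d}$.
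\item \emph{Pool.} For the next $n_p$ rounds, play any action of $\Xc$ and run \Pool{} on these inputs. Call the output $(\hat\thb,\hat\mub)$.
\item \emph{Eliminate.} With $\alpha=\alpha_{p+1}$, let $\mathcal F=\{\x\in\Dc:\ip{\hat\mub}{\x}\le c+2\gamma\alpha\}$ and
\begin{equation}\label{eq:elim}
\hat\Dc_{i,p+1}=\Big\{\x\in\mathcal F:\ip{\hat\thb}{\x}\ge\max_{\x'\in\mathcal F}\ip{\hat\thb}{\x'}-7\alpha\Big\}.
\end{equation}
If $\mathcal F$ is empty, use $\{\x_0\}$ instead.
\end{enumerate}

\begin{theorem}[Regret of SPE]\label{thm:regret}
Let Assumptions~\ref{as:net}--\ref{as:safe} hold and fix $\epsilon,\delta\in(0,1)$. SPE broadcasts $\Ot(d)$ numbers per agent and round. With probability at least $1-\delta$, all $NT$ plays are safe and
\[
R_T\le\Ot\Big(\frac{d}{\gamma}\,\min\{N,T\}^{\epsilon}\big(\sqrt{NT}+N\sqrt\Delta\big)\Big).
\]
Moreover, the regret of each agent is at most $1/N$ times this bound.
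\end{theorem}

With the exchanges of Proposition~\ref{prop:degree}, and after rescaling $\epsilon$, the bound becomes $\Ot(\gamma^{-1}dN^\epsilon(\sqrt{NT}+N))$ on \emph{every} sequence of connected graphs. The same holds with one point-to-point exchange per play if the graph changes only every $r+2$ rounds, since \Pool{} then slows down by a constant factor.

The usual hypercube argument shows that both terms are necessary.

\begin{proposition}[Lower bound]\label{prop:lower}
Let every $G_t$ be the same path. For any algorithm, even with unlimited messages, some unconstrained instance has $\mathbb E R_T\ge\frac1{16}\min\{NT,\ d\sqrt{NT}+dN\}$.
\end{proposition}

Both results are proved in Appendix~\ref{app:regret}.

\subsection{Regret, bandwidth and comparison to earlier methods}

Table~\ref{tab:comp} shows what SPE guarantees with different ways of sharing information.

\begin{table}[ht]
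\centering
\begin{tabular}{lccc}
\toprule
Sharing method & Message size & Inputs pooled in $t$ rounds & Regret\\
\midrule
None & $0$ & $1$ & $dN\sqrt T$\\
Gossip averaging (on a path) & $d$ & $\sqrt t$ & $d\sqrt{NT}+dNT^{1/4}$\\
Forwarding everything & $Nd$ & $t$ & $d\sqrt{NT}+dN$\\
\Pool & $d$ & $t^{1-\epsilon}$ & $N^\epsilon(d\sqrt{NT}+dN)$\\
\bottomrule
\end{tabular}
\caption{Orders of magnitude for bounded degree, omitting logarithms and $\gamma$. The third column is for $t\le N$.}
\label{tab:comp}
\end{table}

\textbf{Waiting for consensus.} An algorithm whose agents learn alone until a global average arrives, after $S$ rounds, pays order $dN\sqrt S$ when $d^2\le S\le T$. On a path $S\ge N-1$. Thus even a linear-time averaging protocol, used in this way, would leave a term $dN^{3/2}$. To reach $dN$, we use Theorem~\ref{thm:pool} at all time scales below $N$.

\textbf{DLUCB.} The algorithms of \cite{AT21} need a fixed graph, and their delay $S$ is of order $N\log(Nd)$ on a path. Their regret of delay is stated as $\Ot(Sd)$. However, the proof of their Lemma~2 counts exceptional \emph{rounds}, each of which contains $N$ plays, so it yields $\Ot(NSd)$. A term linear in $N$ is unavoidable: by the proof of Proposition~\ref{prop:lower}, the first round alone can cost $N/8$ on any graph. Our factor $1/\gamma$ has the same order as their factor $\kappa_r$.

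\textbf{Long horizons.} Once $n_p\ge N^2$, \Pool{} can be replaced by a single run of (E) with cap $N$. Some agent acquires a token in every round until all agents hold all inputs, so $Q=N$. With this change, the factor $N^\epsilon$ drops out of the regret for $T\ge N^{2+2\epsilon}$.

\section{Conclusion}

For safe linear bandits on connected networks of bounded degree, short messages and arbitrary changes of topology together cost at most a factor $\Ot(N^\epsilon)$ in worst-case regret, for a constant safety gap. Several questions remain. Our constants grow very quickly as $\epsilon\to0$, so the protocol is not practical as it stands, and we do not know whether $N^\epsilon$ can be replaced by a power of $\log N$. We have not shown that the factor $1/\gamma$ is necessary, or that $\sqrt\Delta$ is necessary with one broadcast per graph. Finally, our analysis does not cover graphs that react to the agents' observations or random choices.

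\begin{thebibliography}{AALPR16}
\small
\bibitem[AALPR16]{AALPR16} J.~Augustine, C.~Avin, M.~Liaee, G.~Pandurangan, and R.~Rajaraman. Information spreading in dynamic networks under oblivious adversaries. arXiv:1607.05645, 2016.
\bibitem[AAT19]{AAT19} S.~Amani, M.~Alizadeh, and C.~Thrampoulidis. Linear stochastic bandits under safety constraints. In \emph{NeurIPS}, 2019.
\bibitem[ALGY23]{ALGY23} S.~Amani, T.~Lattimore, A.~Gy\"orgy, and L.~F. Yang. Distributed contextual linear bandits with minimax optimal communication cost. In \emph{ICML}, 2023.
\bibitem[AOML24]{AOML24} A.~Afsharrad, P.~Oftadeh, A.~Moradipari, and S.~Lall. Cooperative multi-agent constrained stochastic linear bandits. arXiv:2410.17382, 2024.
\bibitem[AT21]{AT21} S.~Amani and C.~Thrampoulidis. Decentralized multi-agent linear bandits with safety constraints. In \emph{AAAI}, 2021. arXiv:2012.00314.
\bibitem[Awe85]{Awe85} B.~Awerbuch. Complexity of network synchronization. \emph{Journal of the ACM}, 32(4), 1985.
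\bibitem[BS07]{BS07} S.~Baswana and S.~Sen. A simple and linear time randomized algorithm for computing sparse spanners in weighted graphs. \emph{Random Structures \& Algorithms}, 30(4), 2007.
\bibitem[DNY+26]{DNY26} D.~Dvinskikh, A.~Novitskii, D.~Yarmoshik, A.~Rogozin, V.~Matyukhin, and A.~Gasnikov. Accelerated consensus and decentralized optimization over slowly varying networks. arXiv:2609.33824, 2026.
\bibitem[DPRSV13]{DPRSV13} C.~Dutta, G.~Pandurangan, R.~Rajaraman, Z.~Sun, and E.~Viola. On the complexity of information spreading in dynamic networks. In \emph{SODA}, 2013. See also arXiv:1409.7771.
\bibitem[GHSW21]{GHSW21} T.~G\"otte, K.~Hinnenthal, C.~Scheideler, and J.~Werthmann. Time-optimal construction of overlay networks. In \emph{PODC}, 2021.
\bibitem[HK11]{HK11} B.~Haeupler and D.~R. Karger. Faster information dissemination in dynamic networks via network coding. In \emph{PODC}, 2011.
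\bibitem[JST11]{JST11} H.~Jowhari, M.~Sa\u{g}lam, and G.~Tardos. Tight bounds for $L_p$ samplers, finding duplicates in streams, and related problems. In \emph{PODS}, 2011.
\bibitem[KGGR21]{KGGR21} D.~Kovalev, E.~Gasanov, A.~Gasnikov, and P.~Richt\'arik. Lower bounds and optimal algorithms for smooth and strongly convex decentralized optimization over time-varying networks. In \emph{NeurIPS}, 2021.
\bibitem[KLO10]{KLO10} F.~Kuhn, N.~Lynch, and R.~Oshman. Distributed computation in dynamic networks. In \emph{STOC}, 2010.
\bibitem[KSL16]{KSL16} N.~Korda, B.~Sz\"or\'enyi, and S.~Li. Distributed clustering of linear bandits in peer to peer networks. In \emph{ICML}, 2016.
\bibitem[LS20]{LS20} T.~Lattimore and C.~Szepesv\'ari. \emph{Bandit Algorithms}. Cambridge University Press, 2020.
\bibitem[MKR19]{MKR19} D.~Mart\'inez-Rubio, V.~Kanade, and P.~Rebeschini. Decentralized cooperative stochastic bandits. In \emph{NeurIPS}, 2019.
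\bibitem[NOR18]{NOR18} A.~Nedi\'c, A.~Olshevsky, and M.~G. Rabbat. Network topology and communication-computation tradeoffs in decentralized optimization. \emph{Proceedings of the IEEE}, 106(5), 2018.
\bibitem[Ols14]{Ols14} A.~Olshevsky. Linear time average consensus on fixed graphs and implications for decentralized optimization and multi-agent control. arXiv:1411.4186, 2014.
\bibitem[OT10]{OT10} A.~Olshevsky and J.~N. Tsitsiklis. A lower bound for distributed averaging algorithms. arXiv:1003.5941, 2010.
\bibitem[PGBJ21]{PGBJ21} A.~Pacchiano, M.~Ghavamzadeh, P.~Bartlett, and H.~Jiang. Stochastic bandits with linear constraints. In \emph{AISTATS}, 2021.
\bibitem[SZ23]{SZ23} S.~Salgia and Q.~Zhao. Distributed linear bandits under communication constraints. In \emph{ICML}, 2023.
\bibitem[WHCW20]{WHCW20} Y.~Wang, J.~Hu, X.~Chen, and L.~Wang. Distributed bandit learning: Near-optimal regret with efficient communication. In \emph{ICLR}, 2020.
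\end{thebibliography}

\appendix

\section{Analysis of \Pool}\label{app:pool}

\subsection{Proof of Lemma~\ref{lem:sketch}}

Let $L$ be a sufficiently large constant multiple of $\ell$. For each run and round, the shared string supplies the following independent objects:
\begin{itemize}
\item a uniform $L$-bit string $f(a)$ for each name $a\in[N]$;
\item for each $h=1,\dots,\lceil\log_2N\rceil+1$, a collection of $L$ subsets $S\subseteq[N]$, each containing every name independently with probability $2^{-h}$.
\end{itemize}
An agent with set $K$ broadcasts $|K|$ and the exclusive-or of $f(a)$ over $a\in K$. These allow equality tests with error probability $2^{-L}$, and so identify the active edges. For each subset $S$, the agent also broadcasts the exclusive-or of the pairs $(a,f(a))$ over $a\in K\cap S$, and the sum of the vectors of these tokens.

A receiver $u$ combines the exclusive-or sent by $v$ with its own. If the result has the form $(a,f(a))$ for a token $a$ that $u$ lacks, then $u$ takes the difference of the two vector sums as the vector of $a$. This is correct when $S$ meets the symmetric difference of their sets in $\{a\}$ alone. Otherwise the test passes with probability at most $2^{-L}$.

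Suppose $v$ is as in (E), and let $z\ge1$ be the size of the symmetric difference. At least $z/2$ of its elements belong to $v$. For the $h$ with $2z\le2^h<4z$, a subset $S$ isolates one of these with probability at least $(z/2)2^{-h}(1-z2^{-h})\ge1/16$. So all $L$ subsets fail with probability at most $(15/16)^L$. A union bound over $\Oc(N^2\ell)$ rounds, $N^2$ pairs of agents and $\Oc(\ell^2)$ tests per pair and round proves the lemma. \qed

\medskip
From now on we analyze an ideal execution, in which any failed step is replaced by a correct application of (E), using the least admissible neighbor and token. It agrees with the real execution with probability at least $1-\delta/4$. The variables $s_0$ and $\phi_k$ drawn by a run affect only its proper descendants and the generations that arise from it or from them.

\subsection{Proof of Lemma~\ref{lem:overlap}}

For a participant $a$, write $K_a=K_P(a,s_0)$, so that $a\in K_a$ and $|K_a|\le D$. Give the participants the pseudometric $|K_a\triangle K_u|$. Put $\rho_k=2(b^k-1)$, and let $\Nc_k(Z)$ be the set of participants within distance $\rho_k$ of some member of $Z$.

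\textbf{Tokens stay close to their origin.} We claim that
\begin{equation}\label{eq:close}
a\in K_{P_k}(u,s)\quad\Longrightarrow\quad K_a\subseteq K_P(u,s)\ \text{ and }\ |K_P(u,s)\setminus K_a|\le b^k-1.
\end{equation}
Follow this copy of $a$ from its owner to $u$, and track the set that its current holder has in $P$. That set is unchanged when the copy crosses an edge, since the edge is active for $P_k$. It is never emptied, since a reset in $P$ would erase the copy. It grows one element at a time, and its size never arrives at a value congruent to $\phi_k$, since this too would erase the copy. This proves \eqref{eq:close}.

Let $u$ be certified. At the end of $P_k$ it holds $b^{k+2}$ tokens, including its own. Let $Y$ be its set in $P$ at that time. By \eqref{eq:close}, each of these tokens $a$ satisfies $a\in K_a\subseteq Y$, and both $K_a$ and $K_u$ miss at most $b^k-1$ elements of $Y$. So all of these tokens are within distance $\rho_k$ of $u$, and all but at most $b^k-1$ of them lie in $K_u$. Hence
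\begin{equation}\label{eq:witness}
|K_u\cap\Nc_k(\{u\})|\ge b^{k+2}/2.
\end{equation}

\textbf{Induction over scales.} We prove the following for every child index $k$.
\begin{quote}
$(*_k)$ Let $Z$ be a set of certified participants, and let $X$ be a set of tokens with $|K_u\setminus X|\le b^{k+2}/4$ for all $u\in Z$. Then $|X\cap\Nc_k(Z)|\ge4^{-k-1}|Z|$.
\end{quote}
First split $Z$ by ball growing \cite{Awe85}. Pick a remaining point of $Z$ as a center. Take the least integer $e\ge0$ such that the closed ball of radius $2\rho_k(e+1)$ contains at most twice as many remaining points as the closed ball of radius $2\rho_ke$. Then $e\le\log_2N$. Make the remaining points of the smaller ball a cluster, delete all points of the larger ball, and repeat.

The resulting clusters $Z_1,Z_2,\dots$, with centers $u_1,u_2,\dots$, contain at least half of $Z$. They are more than $2\rho_k$ apart, so the sets $\Nc_k(Z_i)$ are disjoint. Since $b\ge16\log_2N$, every point of $Z_i$ is within distance $2\rho_k\log_2N\le b^{k+1}/4$ of $u_i$.

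Let $W_i=K_{u_i}\cap\Nc_k(Z_i)$. We claim that $|W_i|\ge4^{-k}|Z_i|$. If $k=0$, then $\rho_0=0$, so each $u\in Z_i$ has $u\in K_u=K_{u_i}$, and thus $Z_i\subseteq W_i$. If $k\ge1$, apply $(*_{k-1})$ to $Z_i$ and the set $K_{u_i}$.

By \eqref{eq:witness}, we also have $|W_i|\ge b^{k+2}/2$. Since $W_i\subseteq K_{u_i}$, the set $X$ misses at most $b^{k+2}/4$ of its elements. Therefore
\[
|X\cap\Nc_k(Z)|\ge\sum_i|X\cap W_i|\ge\frac12\sum_i|W_i|\ge\frac12\cdot4^{-k}\cdot\frac{|Z|}2,
\]
which is $(*_k)$.

\textbf{Conclusion.} Let $P_k$ be the largest child, and let $Z$ be the set of certified participants who hold $a$ at its end. By \eqref{eq:close}, $|K_u\setminus K_a|\le b^k$ for all $u\in Z$. Applying $(*_k)$ with $X=K_a$ gives $|Z|\le4^{k+1}D\le4^{r^4}D$. \qed

\subsection{Proof of Lemma~\ref{lem:progress}}

Let $n=|U|$. By connectivity, $|I_s|\ge\min\{N,|I_{s+1}|+1\}$. An epoch has at least $M$ rounds and $M\le N$, so $n\ge M$.

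Call a generation \emph{dense} if $F$ contains at least $n/q$ of its owners. The initial generation is dense because $\Lambda\ge2$. For a given generation, put $m=n/(qB^2)$. Call one of its runs $P$, of depth $j$, \emph{tame} if there is a set $A\subseteq F$ of owners with the following properties.
\begin{itemize}
\item[(T1)] $|A|\ge n/(qb^j)$. Every $a\in A$ starts $P$ with $\{a\}$, never resets in $P$, and is never full in $P$.
\item[(T2)] The agents of $U$ reset at most $(b^j-1)n$ times in $P$ in total.
\item[(T3)] Let $H_s$ be the graph on $U$ formed by the edges of $G_s[U]$ that are active for $P$. On average over the rounds of $P$, at most $2mb^{4j}$ components of $H_s$ meet $A$.
\end{itemize}

\textbf{Step 1: a dense generation gives the desired candidate or a tame root.}
Let $D_0=M/(qB^2)$. If $D_0\le1$, any owner in $F$ has a candidate of weight $w\ge wD_0$. If some owner in $F$ becomes full in the root run, it has a candidate of weight $wD_0$. In both cases we are done, since $wD_0\ge M/B^5$ by \eqref{eq:ratio}.

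Otherwise let $A$ be the set of all owners in $F$. Then (T1) and (T2) hold for the root, and $H_s=G_s[U]$. We have $F\subseteq I_{s+1}\subseteq U$, so each component of $H_s$ that meets $A$ contains a component of $G_s[I_{s+1}]$. Unless $I_{s+1}=[N]$, each component of $G_s[I_{s+1}]$ has an edge to $I_s\setminus I_{s+1}$, because $G_s$ is connected. There are thus at most $1+\Delta|I_s\setminus I_{s+1}|$ of them. The sets $I_s\setminus I_{s+1}$ are disjoint subsets of $U$, so the average over the $\Delta M$ rounds of the slot is at most $1+n/M\le2n/M\le2m$. This is (T3).

\textbf{Step 2: a tame run has few groups of equal knowledge.}
Let $P$ be tame, with cap $D$ and length $\tau$. An agent makes at most $D$ acquisitions between resets. By (T2), the agents of $U$ make at most $Dnb^j$ acquisitions in $P$.

Let $H'_s$ keep the edges of $H_s$ whose endpoints hold equal sets in $P$. Consider a component of $H'_s$ that meets $A$ and is not a component of $H_s$. Its agents all hold the same set, which by (T1) has fewer than $D$ tokens. Some edge of $H_s$ leaves the component and joins two different sets. By (E), an endpoint of this edge acquires a token in round $s$. Each acquiring agent lies on at most $\Delta$ edges, and each edge touches at most two components. By (T3) and \eqref{eq:length}, the average number of components of $H'_s$ that meet $A$ is at most
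\begin{equation}\label{eq:groups}
2mb^{4j}+\frac{2\Delta Dnb^j}{\tau}=4mb^{4j}.
\end{equation}

In particular, in some round one component of $H'_s$ contains at least $|A|/(4mb^{4j})$ members of $A$. They hold the same set, and each holds its own token. Therefore
\[
D\ge\frac{|A|}{4mb^{4j}}\ge\frac{B^2}{4b^{5j}}\ge\frac{B^2}{4\Lambda^5}\ge B,
\]
where we used $j\le r^2$ and $r\ge6$. So every tame run has children and offspring.

\textbf{Step 3: a tame run has a tame child or dense offspring.}
We show that this holds with conditional probability at least $1-8r^4/b$. Condition on the earlier generations and on the complete evolution of all runs of this generation of depth at most $j$. This determines $A$ and leaves the variables $s_0$ and $\phi_k$ of $P$ independent and uniform.

A given round of $P$ belongs to $P_k$ with probability at most $2b^{k-1}/D$. A given acquisition in $P$ arrives at the residue $\phi_k$ with probability $b^{-k}$. So it causes a reset in $P_k$ with probability at most $2/(bD)$. We apply Markov's inequality three times.
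\begin{enumerate}[label=(\alph*)]
\item The active graph of $P_k$ on $U$ is $H'_s$. By \eqref{eq:groups}, the number of its components that meet $A$, averaged over the rounds of $P_k$, has expectation at most $8mb^{4j}$. It exceeds $2mb^{4j+4}$ with probability at most $4/b^4\le1/b$.
\item The expected number of resets in $P_k$ caused by acquisitions of agents of $U$ is at most $2nb^{j-1}$. Their number exceeds $nb^j$ with probability at most $2/b$. Otherwise, counting also the resets inherited from $P$, the agents of $U$ reset at most $(2b^j-1)n\le(b^{j+1}-1)n$ times in $P_k$.
\item A member of $A$ never resets in $P$ and makes fewer than $D$ acquisitions there. So it resets in some child with probability at most $2r^4/b$. More than half of $A$ does so with probability at most $4r^4/b$.
\end{enumerate}
With probability at least $1-7r^4/b$, none of these failures occurs for any child. Let $A^\circ$ be the set of members of $A$ who reset in no child, so $|A^\circ|\ge|A|/2$. All of them are participants.

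Suppose that at least half of $A^\circ$ is not certified. Each such agent is never full in some child. So there is one child $P_k$ in which at least $|A|/(4r^4)\ge n/(qb^{j+1})$ members of $A^\circ$ are never full. They satisfy (T1) for $P_k$, while (b) gives (T2) and (a) gives (T3). Thus $P_k$ is tame.

Otherwise $F$ contains at least $|A|/4\ge n/(4q\Lambda)$ certified participants. The number of them who become owners is binomial with mean
\[
\nu\ge\frac{n}{4q\Lambda D}\ge\frac{B^2}{4\Lambda}\ge4b,
\]
where we used $qD\le M/B^2\le n/B^2$. By Chebyshev's inequality, with probability at least $1-1/b$ this number is at least $\nu/2\ge n/(q\Lambda^2D)$. Then the offspring of $P$ is dense.

\textbf{Step 4: termination.}
Start from the initial generation and apply Steps 1 and 3 repeatedly. Each successful application of Step 3 increases either the depth, which is at most $r^2$, or the generation index, which is less than $r$. So there are at most $r(r^2+1)\le2r^3$ applications. All succeed with probability at least $1-16r^7/b\ge1/2$. In that case the process can stop only by finding the desired candidate in Step 1. \qed

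\subsection{Completing the proof of Theorem~\ref{thm:pool}}

If $b<32r^7\ell$, then $\min\{N,t/\Delta\}\le2\ell r(32r^7\ell)^{r^4}$. So $Q(t)=1$ for large enough $C$, and there is nothing to prove. Assume from now on that $b\ge32r^7\ell$.

\textbf{The output is heavy.} Fix $v$. The sets $I_s$ are deterministic, nested and nonempty, so their size drops by more than half in at most $\ell$ epochs. Lemma~\ref{lem:progress} applies independently to each of the other epochs, of which there are at least $\ell$. When it succeeds, flooding brings $v$ a candidate of weight at least $M/B^5$. This holds for all $v$ with probability at least $1-N2^{-\ell}\ge1-\delta/4$.

\textbf{No input is counted often.} By Lemma~\ref{lem:overlap}, the number of tokens in the offspring of a run that include a given old token is, conditionally on the runs, binomial with mean at most $4^{r^4}$. For $L\ge6\cdot4^{r^4}$, it exceeds $L$ with probability at most $2^{-L}$. Take $L$ to be a large constant multiple of $\ell$. Then with probability at least $1-\delta/4$ this happens for no token, run or epoch. By induction, each input occurs at most $L^g$ times in all tokens of a generation of index $g$ together. A candidate is a sum of distinct tokens of one generation, so it contains each input at most $L^r$ times.

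Together with Lemma~\ref{lem:sketch}, these bounds show that with probability at least $1-\delta$,
\[
\omega_{v,i}\le L^rB^5/M=L^rM^{-1+5/r}\qquad\text{for all }v,i.
\]
Since $5/r\le\epsilon$ and $M\ge2^{-r^4}\min\{N,t/(2\ell r\Delta)\}$, the theorem follows. \qed

\section{Proof of Proposition~\ref{prop:degree}}\label{app:degree}

Begin with singleton clusters and perform $r$ stages of one exchange each. In a stage, every agent who has not retired announces its name and its cluster. The shared string \emph{keeps} each cluster independently with probability $N^{-1/r}$, except that no cluster is kept in stage $r$. Consider an agent whose cluster is not kept. If it has a neighbor in a kept cluster, it selects an edge to one such neighbor and joins that cluster. Otherwise it selects one edge into each neighboring cluster and retires.

Every cluster is connected by selected edges. For any edge $\{u,v\}$, suppose $u$ retires no later than $v$. On retiring, $u$ selects an edge into the cluster that $v$ announced in that stage. So the selected edges form a connected spanning graph.

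Let $L$ be a large constant multiple of $\ell$. Before stage $r$, an agent adjacent to more than $N^{1/r}L$ clusters retires in that stage with probability at most $e^{-L}$. In stage $r$, the number of clusters is binomial with mean $N^{1/r}$. Hence, with probability at least $1-\delta$, every agent selects $\Oc(N^{1/r}\ell)$ edges.

For each agent $z$, list the agents $u_1,\dots,u_k$ who selected an edge to $z$, and replace these edges by the path $z,u_1,\dots,u_k$. The union of these paths is connected. An agent's degree in it is at most one plus twice the number of edges it selected. In exchange $r+1$, every agent sends its message along its selected edges. In exchange $r+2$, each $z$ sends each $u_i$ the messages of its at most two neighbors on the path. \qed

\section{Regret analysis}\label{app:regret}

\subsection{Elimination}

Put $V=\ip{\thb_*}{\x_*}$ and define
\[
\chi(\x)=\frac{\ip{\mub_*}{\x}-c}{\gamma},\qquad\psi(\x)=\max\{V-\ip{\thb_*}{\x},\ \chi(\x)\},\qquad\Dc_\alpha=\{\x\in\Dc:\psi(\x)\le\alpha\}.
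\]
The function $\psi$ is convex, $\psi(\x_*)=0$, and $0\le\psi\le2/\gamma$ on $\Dc$. Since $\chi(\x_0)\le-1$, for $\x\in\Dc$ and $\beta\ge0$ we have
\begin{equation}\label{eq:shrink}
\chi(\x)\le\beta\quad\Longrightarrow\quad\x_0+\lambda(\x-\x_0)\text{ is safe for all }0\le\lambda\le\tfrac1{1+\beta},\ \text{ and so }\ \ip{\thb_*}{\x}\le V+2\beta.
\end{equation}
For estimates $(\hat\thb,\hat\mub)$, let $\mathrm{err}(\x)=\max\{|\ip{\hat\thb-\thb_*}{\x}|,\ |\ip{\hat\mub-\mub_*}{\x}|/\gamma\}$. This is a seminorm in $\x$.

\begin{lemma}[Localization]\label{lem:local}
If $\mathrm{err}\le\alpha/100$ on $\Dc_\alpha$, then the set $\hat\Dc$ defined by \eqref{eq:elim} satisfies $\Dc_\alpha\subseteq\hat\Dc\subseteq\Dc_{8\alpha}$.
\end{lemma}

\begin{proof}
For $\x\in\Dc$, let $\Psi=\max\{\alpha,\psi(\x)\}$ and $\lambda=\alpha/\Psi$. By convexity, $\x'=\x_*+\lambda(\x-\x_*)$ lies in $\Dc_\alpha$. Since $\x=(\x'-(1-\lambda)\x_*)/\lambda$, we get $\mathrm{err}(\x)\le\Psi/50$.

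We have $\x_*\in\Dc_\alpha\subseteq\mathcal F$. So the maximum $\hat V$ in \eqref{eq:elim} is at least $V-\alpha/100$. For $\x\in\hat\Dc$, it follows that
\[
\chi(\x)\le2\alpha+\Psi/50,\qquad V-\ip{\thb_*}{\x}\le7.01\alpha+\Psi/50.
\]
Hence $\Psi\le8\alpha$, which proves the second inclusion.

A maximizer $\hat\x$ in \eqref{eq:elim} lies in $\hat\Dc$, so $\mathrm{err}(\hat\x)\le0.16\alpha$ and $\chi(\hat\x)\le2.16\alpha$. By \eqref{eq:shrink}, $\hat V\le V+5\alpha$. Every $\x\in\Dc_\alpha$ therefore has $\ip{\hat\thb}{\x}\ge V-1.01\alpha\ge\hat V-7\alpha$, which proves the first inclusion.
\end{proof}

\subsection{Proof of Theorem~\ref{thm:regret}}

We show that with probability at least $1-\delta$, every phase $p$ that starts satisfies
\begin{equation}\label{eq:invariant}
\Dc_{\alpha_p}\subseteq\hat\Dc_{i,p}\subseteq\Dc_{8\alpha_p}\qquad\text{for all }i.
\end{equation}
For $p=0$, all three sets equal $\Dc$. Condition on a history for which \eqref{eq:invariant} holds at the start of phase $p$.

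\textbf{Safety and regret per play.} By \eqref{eq:shrink} with $\beta=8\alpha_p$, every action of $\Xc$ is safe. Its regret is at most $\min\{2,\ 8\alpha_p+2(1-\lambda_p^2)\}\le40\bar\alpha_p$.

\textbf{Local designs.} Since $\sum_s\|\x_s\|^2_{\Vb_i^{-1}}\le d$, some $s$ has $\|\x_s\|^2_{\Vb_i^{-1}}\le d/n_p\le1/2$. Replacing $\x_s$ by any $\x\in\Xc$ multiplies the determinant by at least $(1-d/n_p)(1+\|\x\|^2_{\Vb_i^{-1}})$. By maximality, $\|\x\|^2_{\Vb_i^{-1}}\le2d/n_p$ on $\Xc$.

Any $\x\in\hat\Dc_{i,p}$ equals $\x'+(\x'-\x'')/\lambda_p$, where $\x',\x''\in\Xc$ are its images under shrinking by $\lambda_p$ and $\lambda_p^2$. Let $\mathcal K$ be the convex hull of $\Dc_{\alpha_p}\cup(-\Dc_{\alpha_p})$. By \eqref{eq:invariant}, for all agents $i$ and all $\x\in\mathcal K$,
\[
\|\x\|_{\Vb_i^{-1}}\le\rho:=(3+16\alpha_p)\sqrt{2d/n_p}.
\]

\textbf{Pooled accuracy.} Fix $\x\in\mathcal K$. The error of agent $i$'s estimate of $\ip{\thb_*}{\x}$ has two parts. The bias $-\x^T\Vb_i^{-1}\thb_*/N$ has absolute value at most $\rho/\sqrt N$. The noise is $\rho$-subGaussian and independent across agents. The same holds for $\mub_*$.

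Condition also on the shared string of this phase, and assume that \Pool{} succeeds. The weights are then fixed, the noise keeps its distribution, and $\sum_i\omega_{v,i}^2\le1/Q(n_p)$. So the noise in each output is $\rho/\sqrt{Q(n_p)}$-subGaussian at $\x$.

The set $\mathcal K$ is the unit ball of a norm on its span. It therefore has a $1/2$-net of at most $5^d$ points in that norm. The supremum of a linear functional over $\mathcal K$ is at most twice its largest absolute value on the net. Take a union bound over the net, the $N$ agents and the two parameters. With probability at least $1-\delta'$, all pooled errors on $\mathcal K$ are at most
\[
2\rho\sqrt{\frac{2L_0}{Q(n_p)}}+\frac{\rho}{\sqrt N}\le4\rho\sqrt{\frac{L_0}{Q(n_p)}}\le\frac{\gamma\alpha_p}{200}=\frac{\gamma\alpha_{p+1}}{100}.
\]
Here we used $Q\le N$, condition \eqref{eq:np}, and $(3+16\alpha_p)\bar\alpha_p\le19\alpha_p$. Since $\Dc_{\alpha_{p+1}}\subseteq\mathcal K$, Lemma~\ref{lem:local} gives \eqref{eq:invariant} for $p+1$. Each of at most $T$ phases fails with probability at most $2\delta'$, so the total failure probability is at most $\delta$.

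\textbf{Summing the regret.} Let $n=\min\{n_p,T\}$. Phase $p$ costs each agent at most $80n\bar\alpha_p$. If $n\le2d$, this is at most $160d$. Otherwise $n'=n-1$ violates \eqref{eq:np}, and so
\[
n\bar\alpha_p\le2n'\bar\alpha_p\le\frac2\gamma\sqrt{\frac{10^9dL_0\,n'}{Q(n')}},\qquad\text{where}\quad\frac{n'}{Q(n')}\le C\ell^C\min\{N,T\}^\epsilon\max\Big\{\Delta,\frac TN\Big\}.
\]
As $L_0=\Ot(d)$, every phase costs each agent $\Ot(\gamma^{-1}d\min\{N,T\}^{\epsilon}(\sqrt\Delta+\sqrt{T/N}))$. Finally, \eqref{eq:np} implies $n_p\ge1/(N\bar\alpha_p^2)$, so there are $\Oc(\log(2NT/\gamma))$ phases. The bound on message size comes from Theorem~\ref{thm:pool}. \qed

\subsection{Proof of Proposition~\ref{prop:lower}}

Take $\Dc=[-d^{-1/2},d^{-1/2}]^d$ and standard Gaussian noise. For an integer $n\ge d^2$, let $a=\frac12\sqrt{d/n}$ and draw $\thb_*$ uniformly from $\{-a,a\}^d$. Then $\|\thb_*\|_2\le1$.

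Consider a play that at most $n$ earlier rewards can influence, directly or through other agents. Flipping one sign of $\thb_*$ changes any mean reward by at most $2a/\sqrt d=1/\sqrt n$. By the chain rule, the two laws of these rewards and the algorithm's randomness have Kullback--Leibler divergence at most $1/2$. By Pinsker's inequality, each coordinate of the play fails to have the correct sign with probability at least $1/4$. Each such failure costs at least $a/\sqrt d$, so the play has expected regret at least $d/(8\sqrt n)$.

On a path, a play in round $t$ can be influenced by fewer than $t^2$ rewards. With $n=d^2$, the first $\min\{T,d\}$ rounds therefore cost at least $\frac18\min\{NT,dN\}$. With $n=\max\{d^2,NT\}$, all $T$ rounds cost at least $\frac18\min\{NT,d\sqrt{NT}\}$. The larger of these two quantities is at least $\frac1{16}\min\{NT,\ d\sqrt{NT}+dN\}$. \qed

\end{document}
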